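# RANGE-LOCAL ERROR IN DIFFERENTIALLY PRIVATE RANGE SUBGRAPH COUNTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Private range subgraph counting releases, for every box of vertex attributes, the number of occurrences of a pattern $H$ in the subgraph that the box induces. Known algorithms charge every range for the sensitivity of the whole graph. We ask whether a range can be charged for its own sensitivity alone. For every connected pattern and every constant dimension, we give an efficient $(\varepsilon,\delta)$-differentially private algorithm whose error on a range is, up to polylogarithmic factors, the *geometric mean* of the two sensitivities. We prove that the geometric mean is optimal, already for intervals, unless $H$ is a star, a double star or a book (triangles sharing an edge). For those patterns, every interval can be answered at its own sensitivity. In two or more dimensions, this remains possible only for a single edge. Altogether we determine the optimal exponent for every pattern and dimension $d$, except for books with more than $d+1$ pages when $d\ge2$, where we bound it on both sides.

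## 1 INTRODUCTION

Range subgraph counting lets an analyst study the part of a network selected by attributes such as age or location. Each vertex of an $n$-vertex graph $G$ has a public attribute in $\mathbb R^d$. A range $q$ is an axis-parallel box, and $G_q$ is the subgraph induced by the vertices whose attributes lie in $q$. The answer to $q$ is $f_H(G_q)$, the number of *occurrences* (subgraphs isomorphic to $H$) in $G_q$. Throughout, $H$ is connected with $h\ge2$ vertices, and $h$ and $d$ are constants.

The problem was studied under edge differential privacy (DP) by Anonymous (n.d.) and Chen et al. (2026). Their best error bound is the same for all ranges: a private upper estimate of the local sensitivity of $G$, times polylogarithmic factors. One dense community therefore sets the noise for every range, including sparse ranges that avoid it.

To describe what a range should cost, let $\mathrm{DS}(G)$ be the *down sensitivity* of $G$: the largest number of occurrences containing one edge, or $1$ if there are none. A single range $q$, fixed in advance, can be answered with error $\tilde O(\mathrm{DS}(G_q)/\varepsilon)$ (Dong et al., 2022). Here $\tilde O$ hides powers of $\log(n/\delta)$. If $G_q$ contains an occurrence, no private algorithm has error much below $\mathrm{DS}(G_q)$ on $G$ and all its one-edge deletions. The following definition measures how close one can come to this on all ranges at once.

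**Definition 1.1** (Spillover exponent). *An algorithm has* exponent *$\theta\in[0,1]$ if on every input, with probability at least $1-\frac1n$, its answers satisfy*
$$\big|\widetilde f_H(G_q)-f_H(G_q)\big|=\tilde O\big(\mathrm{DS}(G_q)^{1-\theta}\,\mathrm{DS}(G)^{\theta}/\varepsilon^2\big)\quad\text{for all ranges }q.$$
*The* spillover exponent *$\theta(H,d)$ is the infimum of the exponents of $(1,\frac1{10})$-DP algorithms, efficient or not.*

The direct approach is to run the single-range algorithm on each of the $O(n^{2d})$ distinct ranges. Composition then loses a factor of about $n^d$.

**Our Contribution** We first show that, in the exponent, half of the dependence on the whole graph can always be removed.

**Theorem 1** (Geometric mean). *For all $H$, $d$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, there is a polynomial-time $(\varepsilon,\delta)$-DP algorithm that, with probability at least $1-\frac1n$, answers every range $q$ with error*
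$$\tilde O\Big(\sqrt{\mathrm{DS}(G_q)\,\mathrm{DS}(G)}\,/\,\varepsilon^2\Big).$$

Whether more can be removed depends on the pattern. For $a\ge b\ge0$, let $S_{a,b}$ consist of two adjacent *hubs* carrying $a$ and $b$ leaves. These are the stars ($b=0$) and the double stars. For $k\ge1$, the *book* $K_{1,1,k}$ consists of two adjacent hubs with $k$ common neighbors, its *pages*. The triangle is the book with one page. We call these patterns *exceptional*, and call the edge between the hubs the *spine*.

**Theorem 2** (Dichotomy). *If $H$ is not exceptional, then $\theta(H,d)=\frac12$ for every $d\ge1$. If $H$ is exceptional, then $\theta(H,1)=0$.*

**Theorem 3** (Exceptional patterns, $d\ge2$). *Let $d\ge2$. A single edge has spillover exponent $0$. For $a\ge b\ge1$ and $k\ge1$,*
$$\theta(S_{a,0},d)=\frac{\min(a,d)}{2a},\qquad \theta(S_{a,b},d)=\frac{\min(b,d)}{2b},$$
$$\frac{\min(k,d+1)}{2k}\le\theta(K_{1,1,k},d)\le\frac{\min(k,d+2)}{2k}.$$

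All upper bounds are attained by polynomial-time algorithms, for all $\varepsilon$ and $\delta$ as in Theorem 1. For example, triangles have exponent $0$ with one attribute and $\frac12$ with two. With one attribute, $K_4$ minus an edge has exponent $0$, while both $C_4$ and $K_4$ have exponent $\frac12$.

Down sensitivity is at most local sensitivity whenever $G$ contains an occurrence. So for constant $\varepsilon$, and up to logarithms, Theorem 1 is at least as good as the earlier bounds, and it can be polynomially better. If one edge of $G$ lies in $\Theta(n)$ triangles and $\mathrm{DS}(G_q)=O(1)$, the error on $q$ drops from $\tilde O(n)$ to $\tilde O(\sqrt n)$, and to $\tilde O(1)$ when $d=1$. We do not optimize the powers of $\log n$ and $1/\varepsilon$. Our lower bounds concern the exponent; we do not claim them for every pair of sensitivity values.

**Technical Overview** We truncate the count in each cell of a range tree at a level $\tau$. One edge then changes each cell by at most $\tau$, and all cells together by $\tilde O(\mathrm{DS}(G))$. The $\ell_2$ sensitivity is at most the geometric mean of the two, and each range chooses its own $\tau$ afterwards.

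For the lower bound, we attach $N$ switches to each private edge, so that a sliding interval completes one switch at a time. The difficulty is that the interval also contains one half of every other switch. These halves can combine into unwanted occurrences and inflate $\mathrm{DS}(G_q)$. Extremal vertex covers of $H$ let us control them for every non-exceptional pattern.

For stars and double stars, few occurrences through a given edge lie in sparse ranges, and we count only those. For books, we privately trace the boundary between sparse and dense intervals.

### 1.1 Related Work

**DP Subgraph Counting** Chen et al. (2026) prove lower bounds on the maximum error over all ranges. These do not address how the error can be distributed among ranges. Dong et al. (2023) give instance-dependent $\ell_2$ error for vectors of join counts. Dong et al. (2024) give instance-specific error for the prefixes of a stream, which are nested.

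We use truncation by linear programming (Kasiviswanathan et al., 2013), selection of the largest underestimate (Dong et al., 2022), rounding of a fractional distance to bounded instances (Blocki et al., 2013), and propose-test-release (Dwork & Lei, 2009). The map from occurrences to points is that of Anonymous (n.d.) and Chen et al. (2026). Appendix A uses the sampling method of Clarkson & Shor (1989).

**Reconstruction Attacks** Our lower bounds end with the attack of Dinur & Nissim (2003), in the Hadamard form of Dwork & Yekhanin (2008). Product queries were attacked by Kasiviswanathan et al. (2010). Linear queries have been embedded in time windows by Ghazi et al. (2023) and in fully dynamic graphs by Raskhodnikova & Steiner (2024). The new requirement here is to control both sensitivities, for an arbitrary pattern.

## 2 PRELIMINARIES

**Differential Privacy** Two random variables are *$(\varepsilon,\delta)$-close* if each gives every event probability at most $\mathrm e^\varepsilon$ times that under the other, plus $\delta$. An algorithm is $(\varepsilon,\delta)$-DP if its outputs are $(\varepsilon,\delta)$-close on any two graphs $G\sim G'$ differing in one edge. We use the Laplace mechanism, the Gaussian mechanism and basic composition (Dwork & Roth, 2014).

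**Lemma 2.1** (Two stages). *Let an $(\frac\varepsilon2,0)$-DP first stage output a value $\omega$ that is "good for $G$" with probability at least $1-\frac\delta2$ on input $G$. Suppose that whenever $\omega$ is good for $G$ and $G'\sim G$, the outputs of a second stage on $(\omega,G)$ and $(\omega,G')$ are $(\frac\varepsilon2,\frac\delta2)$-close. Then the combined algorithm is $(\varepsilon,\delta)$-DP.*

*Proof.* For any event $S$,
$$\Pr\nolimits_G[S]\le\tfrac\delta2+\sum_{\omega\text{ good}}\Pr\nolimits_G[\omega]\big(\mathrm e^{\varepsilon/2}\Pr\nolimits_{G'}[S\mid\omega]+\tfrac\delta2\big)\le \mathrm e^\varepsilon\Pr\nolimits_{G'}[S]+\delta.\qquad\square$$

**Points and cells** Add isolated vertices so that $n$ is a power of two. Let $s_i(v)$ be the rank of $v$ in attribute $i$, with ties broken by label, and put $\hat v=(s_i(v),\,n+1-s_i(v))_{i\le d}\in[n]^{2d}$. Every nonempty range selects $\{v:\hat v\le q\}$ for some $q\in[n]^{2d}$, and we identify it with $q$. The *point* $\hat K$ of a subgraph $K\subseteq G$ is the coordinatewise maximum of $\hat v$ over its vertices. Thus $K\subseteq G_q$ if and only if $\hat K\le q$.

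A *cell* $C$ is a product of $2d$ dyadic intervals, and $\bar C$ is its largest point. Let $\Lambda=(1+\log_2n)^{2d}$. Each point lies in $\Lambda$ cells. For each $q$, fix a partition of $\{p:p\le q\}$ into at most $\Lambda$ cells. For a vector $g$ indexed by cells, let $g[q]$ be its sum over this partition. Let $f_H(G,C)$ count the occurrences whose point is in $C$.

**Lemma 2.2** (RELEASE). *There is an efficient procedure that takes $L=O(\log n)$ vectors $g_\tau$ indexed by cells, together with numbers $\Delta_\tau$, and answers all ranges, with the following properties.*

*(a) On two inputs with the same numbers $\Delta_\tau$ and with $\|g_\tau-g'_\tau\|_2\le\Delta_\tau$ for all $\tau$, the outputs are $(\frac\varepsilon2,\frac\delta2)$-close.*

*(b) With probability at least $1-\frac1{2n}$, the answer to every $q$ lies between $\max_\tau\big(g_\tau[q]-\tilde O(\Delta_\tau/\varepsilon)\big)$ and $\max_\tau g_\tau[q]$.*

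*Proof.* Obtain $\widetilde g_\tau$ by the Gaussian mechanism with sensitivity $\Delta_\tau$ and budget $(\frac\varepsilon{2L},\frac\delta{2L})$. This gives (a). By a union bound, there are explicit $E_\tau=\tilde O(\Delta_\tau/\varepsilon)$ such that $|\widetilde g_\tau[q]-g_\tau[q]|\le E_\tau$ for all $\tau$ and $q$ with the stated probability. Answer $\max_\tau(\widetilde g_\tau[q]-E_\tau)$. $\square$

**Trimming** Let $\mathcal K$ be a family of edge sets, each of size at most $h^2$. The *load* of an edge is the number of members containing it. Define
$$\mathrm{ex}_t(\mathcal K)=\min\Big\{\sum_ez_e:\ x,z\ge0,\ \ x_K+\sum_{e\in K}z_e\ge1\ \ \forall K\in\mathcal K,\ \ \sum_{K\ni e}x_K\le t\ \ \forall e\Big\}.$$

**Lemma 2.3** (TRIM). *The value $\mathrm{ex}_t(\mathcal K)$ is zero exactly when all loads are at most $t$. It changes by at most $1$ when all members containing a given edge are deleted. An efficient deterministic procedure $\mathrm{TRIM}_t(\mathcal K)$ finds a set $Z$ of at most $2h^2\,\mathrm{ex}_t(\mathcal K)$ edges such that the members avoiding $Z$ have loads at most $2t$.*

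*Proof.* The first claim is immediate. For the second, a solution restricts to the smaller family, and a solution for the smaller family extends by setting $z_e=\max(z_e,1)$ and $x_K=0$ for $K\ni e$. For the third, take $Z=\{e:z_e\ge1/(2h^2)\}$ in an optimal solution. Every member avoiding $Z$ has $x_K\ge\frac12$. $\square$

## 3 GEOMETRIC-MEAN ERROR FOR EVERY PATTERN

### 3.1 The algorithm

We state the algorithm in a form that Appendix A reuses.

**Definition 3.1.** *A* cell statistic of exponent *$\theta\in[0,1]$ is an efficiently computable function $g_\tau(G,C)$ such that:*

*(i) $g_\tau(G,C)\le f_H(G,C)$, with equality if $\mathrm{DS}(G_{\bar C})\le\tau$;*

*(ii) if $1\le\tau\le B$ and $G\sim G'$ both have down sensitivity at most $B$, then $\|g_\tau(G,\cdot)-g_\tau(G',\cdot)\|_2=\tilde O(\tau^{1-\theta}B^\theta)$.*

Let $\mathcal K(G)$ be the family of occurrences in $G$. Let $L$ be the number of powers of two in $[1,2n^h]$, and put $\eta=\frac{2L}\varepsilon\ln\frac{2Ln}\delta$.

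**Algorithm 1** LOCALCOUNT$(G,H,\varepsilon,\delta)$

1. For each power of two $t\le2n^h$, compute $\mathrm{ex}_t(\mathcal K(G))+\mathrm{Lap}(2L/\varepsilon)$. Select the least $t$ for which this is at most $\eta$, or the largest $t$ if there is none. Set $B=2t$.
2. Let $Z=\mathrm{TRIM}_t(\mathcal K(G))$ and $G^*=G-Z$.
3. Run RELEASE on the vectors $g_\tau(G^*,\cdot)$ for the powers of two $\tau\le B$, with $\Delta_\tau=\tilde O(\eta\,\tau^{1-\theta}B^\theta)$.

### 3.2 The analysis

**Lemma 3.2.** *Given a cell statistic of exponent $\theta$, Algorithm 1 is $(\varepsilon,\delta)$-DP and has exponent $\theta$.*

*Proof.* Except with probability $\frac\delta{2n}$, all noises in Step 1 have magnitude at most $\eta$. In that case $t<2\,\mathrm{DS}(G)$ and $\mathrm{ex}_t(\mathcal K(G))\le2\eta$. Call $t$ good for $G$ if the latter inequality holds.

**Privacy** Step 1 is $(\frac\varepsilon2,0)$-DP by Lemma 2.3. Let $t$ be good for $G$ and let $G'\sim G$. Then $\mathrm{ex}_t(\mathcal K(G'))\le2\eta+1$, so the two trimmed graphs differ in $O(\eta)$ edges. Pass from one to the other through their intersection, one edge at a time. Every graph on the way has down sensitivity at most $B$. By (ii), the vectors given to RELEASE differ by at most $\Delta_\tau$. Lemmas 2.1 and 2.2 now apply.

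**Utility** By (i), $g_\tau[q]\le f_H(G^*_q)\le f_H(G_q)$ for every $\tau$. Let $\tau$ be the least power of two that is at least $\mathrm{DS}(G_q^*)$. Then $\tau\le B$, $\tau<2\,\mathrm{DS}(G_q)$, and
$$g_\tau[q]=f_H(G_q^*)\ge f_H(G_q)-|Z|\,\mathrm{DS}(G_q).$$
By Lemma 2.2, the error is $O(\eta\,\mathrm{DS}(G_q))+\tilde O(\eta\,\tau^{1-\theta}B^\theta/\varepsilon)$, as required. $\square$

*Proof of Theorem 1.* Let $g_\tau(G,C)$ be the maximum of $\sum x_K$, over weights $x_K\in[0,1]$ on the occurrences with point in $C$, subject to $\sum_{K\ni e}x_K\le\tau$ for every edge $e$. Property (i) holds because these occurrences lie in $G_{\bar C}$.

For (ii), let $G'=G-e$, and let $c(C)$ count the occurrences that contain $e$ and have their point in $C$. Setting their weights to zero shows that
$$0\le g_\tau(G,C)-g_\tau(G',C)\le\min(\tau,c(C)).$$
The squared $\ell_2$ distance is therefore at most $\tau\sum_Cc(C)\le\tau\Lambda B$. Apply Lemma 3.2 with $\theta=\frac12$. $\square$

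## 4 BOOKS IN ONE DIMENSION

We now prove that $H=K_{1,1,k}$ has exponent $0$ when $d=1$. Stars and double stars are handled in Appendix A. The *codegree* of an edge is the number of triangles containing it. An edge of codegree $c$ is the spine of $\binom ck$ books, so $c^k=O(\mathrm{DS}(F))$ for every edge of any graph $F$.

### 4.1 The algorithm

For $P\subseteq[n]^2$, let $\mathcal T(P)$ be the family of triangles of $G$ with point in $P$. A *test* of $P$ at level $t$ passes if $\mathrm{ex}_t(\mathcal T(P))+\mathrm{Lap}(\sigma)\le\eta$. Here $\sigma$ is a large constant times $\log^3n/\varepsilon$. The algorithm makes polynomially many tests, so we can choose $\eta=\tilde O(1/\varepsilon)$ such that all noises have magnitude at most $\eta$, except with probability $\frac\delta{2n}$.

**Algorithm 2** SPLIT$_t(I\times J)$ ▷ $I,J$ are integer intervals; stop if either is empty

1. Let $i$ be the midpoint of $I$, and let $P(j)=\{p\in I\times J:p\le(i,j)\}$.
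2. By binary search with tests, find $j$ such that $P(j)$ passed and $P(j+1)$ failed. The index $\min J-1$ counts as passed, and $\max J+1$ counts as failed.
3. Output $P(j)$ as a *piece*. *Discard* the points $p\in I\times J$ with $p\ge(i,j+1)$.
4. Recurse on the two remaining parts of $I\times J$, namely $\{p_1<i,\ p_2>j\}$ and $\{p_1>i,\ p_2\le j\}$.

**Algorithm 3** BOOKCOUNT$(G,k,\varepsilon,\delta)$

1. For each power of two $t\le n$, run SPLIT$_t([n]^2)$.
2. For each piece $P$ of level $t$, let $Z_P=\mathrm{TRIM}_t(\mathcal T(P))$, and *keep* the triangles of $\mathcal T(P)$ that avoid $Z_P$.
3. Let $g_t(C)$ count the books with point in $C$ whose $k$ triangles are all kept at level $t$.
4. Run RELEASE on the vectors $g_t$, with $\Delta_t=\tilde O(\eta t^k)$.

### 4.2 The analysis

The recursion has depth $O(\log n)$. By induction, the rectangles at any one depth have pairwise disjoint intervals $I$ and pairwise disjoint intervals $J$. So each row and each column of $[n]^2$ meets $O(\log n)$ rectangles of one run of SPLIT.

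**Fact 4.1.** *The points of all possible triangles through a given vertex pair lie in one row and one column. Hence they meet $O(\log n)$ rectangles of one run.*

Indeed, if $u$ precedes $v$, then a triangle through $uv$ either starts at $u$ or ends at $v$.

**Privacy** Fix the outcomes of all tests. This determines which tests are made. By Fact 4.1, changing one edge affects $O(\log^3n)$ tests over all levels, and it changes each tested value by at most $1$. So Step 1 is $(\frac\varepsilon2,0)$-DP.

Call the outcomes good for $G$ if $\mathrm{ex}_t(\mathcal T(P))\le2\eta$ for every piece $P$ of every level $t$. This holds when the noises are bounded by $\eta$. Fix good outcomes, a level $t$, and a neighbor $G'$ differing in the edge $e$.

In either graph, an edge lies in at most $2t$ kept triangles per piece, and so in $O(t\log n)$ kept triangles in total. The family $\mathcal T(P)$ differs between the graphs for only $O(\log n)$ pieces. In such a piece, a triangle kept for just one of the graphs contains $e$ or one of the $O(\eta)$ edges trimmed for the other. So the kept families differ in $O(\eta t\log n)$ triangles. Each of these lies in $O((t\log n)^{k-1})$ counted books. Hence $\|g_t-g_t'\|_2\le\|g_t-g'_t\|_1=\tilde O(\eta t^k)$, and Lemmas 2.1 and 2.2 apply.

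**Utility** Assume the noises are bounded by $\eta$. We always have $g_t[q]\le f_H(G_q)$. Given $q$, let $t$ be the least power of two bounding all codegrees in $G_q$. Then $t^k=O(\mathrm{DS}(G_q))$.

No point $p\le q$ is discarded at level $t$. Indeed, a failed test of $P(j+1)$ implies $\mathrm{ex}_t>0$, so $G_{(i,j+1)}$ has an edge of codegree above $t$, and thus $(i,j+1)\not\le q$. Every triangle of $G_q$ therefore belongs to a piece.

A piece contained in $\{p\le q\}$ has $\mathrm{ex}_t=0$, so $Z_P=\emptyset$. A piece that meets this set without being contained in it meets the row or the column of $q$, so there are $O(\log n)$ such pieces. Every uncounted book of $G_q$ contains one of their $O(\eta\log n)$ trimmed edges. Hence
$$g_t[q]\ge f_H(G_q)-O(\eta\log n)\,\mathrm{DS}(G_q),$$
and Lemma 2.2 gives error $\tilde O(\mathrm{DS}(G_q)/\varepsilon^2)$. $\square$

## 5 THE LOWER BOUND

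**Lemma 5.1** (Reconstruction). *Fix $\rho>0$. Suppose that for arbitrarily large $R$ there are an $R\times R$ Hadamard matrix $\mathbf A$, a number $\lambda\ge1$, a set of ranges, and graphs $G(z)$, $z\in\{0,1\}^R$, on one attributed set of $R^{O(1)}$ vertices, such that:*

1. *flipping a bit of $z$ changes one edge;*
2. *each $\lambda(\mathbf Az)_i$ equals a constant independent of $z$ plus a fixed signed sum of the answers to $O(1)$ of the ranges;*
3. *$\mathrm{DS}(G(z)_q)=O(\lambda)$ for these ranges, and $\mathrm{DS}(G(z))=O(\lambda R^\rho)$.*

*Then $\theta(H,d)\ge\frac1{2\rho}$.*

*Proof.* An algorithm of smaller exponent has error $o(\lambda\sqrt R)$ on these ranges with probability $1-o(1)$. It yields $y$ with $\|y-\mathbf Az\|_\infty=o(\sqrt R)$. Then $\|\mathbf A^{-1}y-z\|_2=\|y-\mathbf Az\|_2/\sqrt R=o(\sqrt R)$, so rounding recovers all but $o(R)$ bits. But for uniform $z$, a $(1,\frac1{10})$-DP algorithm guesses each bit wrongly with probability at least $0.9/(1+\mathrm e)$. $\square$

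### 5.1 The construction

Let $N$ be a large power of two and $M=N^h$. Take a *core* graph with two sets $S_x,S_y$ of its vertices. Form $\Gamma$ by adding $2N$ *switches*. Switch $i$ consists of a *center* $x_i$, adjacent to all of $S_x$, and an independent set $Y_i$ of $M$ vertices, each adjacent to $x_i$ and to all of $S_y$. The edges between $x_i$ and $Y_i$ are *links*.

Let $W$ be the subgraph on the core and the first $N$ switches, with all links deleted except those of switch $1$. In either graph, $X$ denotes the set of centers and $Y$ the union of the sets $Y_i$.

**Lemma 5.2.** *If $H$ is not exceptional, there are a core with $O(NM)$ vertices, sets $S_x,S_y$, and a core edge $e$ such that*
$$\mathrm{DS}(W)=O(\lambda),\qquad\mathrm{DS}(\Gamma)=O(N\lambda),$$
*where $\lambda$ is the number of occurrences in $W$ containing both $e$ and a link.*

*Proof of Theorem 2.* The upper bounds are Theorem 1, Section 4 and Appendix A. For the lower bound we may take $d=1$, since further attributes can be constant.

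Let $R=N/2$, let $\mathbf A$ be a Hadamard matrix of order $R$, and start from $R$ disjoint copies of $\Gamma$. In copy $j$, keep $e$ if and only if $z_j=1$. For each $i\le R$, keep the links of switch $2i-1$ if $\mathbf A_{ij}=1$, and those of switch $2i$ if $\mathbf A_{ij}=-1$. Delete all other links. Give the cores attribute $0$, and for $i\in[N]$ assign
$$x_i\mapsto i-N-1,\qquad Y_i\mapsto i,\qquad x_{N+i}\mapsto i+\tfrac12,\qquad Y_{N+i}\mapsto i-N-\tfrac32.$$

The interval $q_i=[i-N-1,\,i]$ contains, from each copy, the core, exactly $N$ centers and exactly $N$ sets $Y_{i'}$. Among the first $N$ switches, only switch $i$ has both parts in $q_i$. So each copy induces $W$, possibly without $e$ and possibly without links. Its count is $c_0+c_1z_j$ if the links are absent, and $c_0+c_1z_j+c_2+\lambda z_j$ if they are present, where $c_0,c_1,c_2$ depend only on $W$ and $e$. As $H$ is connected,
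$$f_H(G(z)_{q_{2i-1}})-f_H(G(z)_{q_{2i}})=\sum_j\mathbf A_{ij}(c_2+\lambda z_j).$$
By Lemma 5.2, Lemma 5.1 applies with $\rho=1$. $\square$

### 5.2 Proof of Lemma 5.2

We count embeddings of $H$, which is equivalent up to a constant factor. Fix $U\subseteq V(H)$, and consider embeddings that send each vertex of $U$ into $X$ or into a prescribed set of $O(1)$ vertices. We use two estimates. Since $H$ has constant size, they may be summed over all choices of subsets of $V(H)$.

**(A)** If $h-|U|<\alpha$, there are $O(N^hM^{h-|U|})=O(M^\alpha)$ such embeddings.

**(B)** Let $h-|U|=\alpha$ and $1\le\ell\le\alpha$. Restrict to embeddings that send $j\ge1$ vertices of $U$ to $X$, where each of these has at least $\ell$ neighbors outside $U$, all sent to $Y$. These neighbors are confined to the set $Y_i$ of the corresponding center, and they are distinct for distinct centers. So in $\Gamma$ there are
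$$O\big(N^jM^\alpha N^{\alpha-j\ell}\big)=O\big(N\cdot M^\alpha N^{\alpha-\ell}\big)$$
such embeddings. In $W$, the only possible center is $x_1$, and there are $O(M^\alpha N^{\alpha-\ell})$.

In Cases I and II we show that $\lambda=\Omega(M^\alpha N^{\alpha-\ell})$, and that every embedding through a given edge falls under (A) or (B).

**Case I: $H$ is not bipartite, and its vertex cover number is $s\ge3$.** Let $\alpha=h-s$. Consider the pairs $(U,x)$ where $U$ is a minimum vertex cover and $x\in U$. Choose one that first minimizes the number $\kappa$ of neighbors of $x$ in $U$, and then the number $\ell$ of neighbors outside $U$. Minimality of $U$ gives $\ell\ge1$. The core is a clique $Q$ on $s-1$ vertices, with $S_y=Q$ and $|S_x|=\kappa$.

The set $U\setminus\{x\}$ spans an edge. Indeed, $H[U]$ has an edge because $H$ is not bipartite. If all its edges met $x$, then $s\ge3$ would give a vertex of smaller degree than $x$ in $H[U]$.

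Send $x$ to $x_1$, and fix a placement of $U\setminus\{x\}$ on $Q$ with the neighbors of $x$ on $S_x$. Let $e$ be a core edge used by this placement. Send the other $\ell$ neighbors of $x$ into $Y_1$, and the remaining $\alpha-\ell$ vertices anywhere in $Y$. This shows $\lambda=\Omega(M^\alpha N^{\alpha-\ell})$.

For an arbitrary embedding, let $U'$ be the preimage of $Q\cup X$. It is a vertex cover, since $Y$ is independent. If $|U'|>s$, use (A). If $|U'|=s$, some vertex goes to $X$. Each such vertex has at most $|S_x|=\kappa$ neighbors in $U'$. By the choice of $(U,x)$, it has at least $\ell$ neighbors outside $U'$. Use (B).

**Case II: $H$ is bipartite.** For a vertex $w$, let $P_w$ be the color class opposite to $w$, with the leaves adjacent to $w$ removed. If $|P_w|\le1$, then $H$ is a star or a double star. So $s=\min_w|P_w|\ge2$. Call $w$ *extremal* if $|P_w|=s$, and let $\alpha=h-s-1$.

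The core is a star in which a vertex $v$ is joined to two disjoint sets $Q$ and $Z$. Here $|Q|=s-1$ and $S_y=Q$. The sets $Z$ and $S_x$, and a notion of *admissible* pair $(w,x)$, depend on $H$ as follows.

- **(a)** Some color class has exactly $s$ vertices. Let $Z=\emptyset$ and $S_x=\{v\}$. A pair is admissible if $x$ is in a class of size $s$ and $w$ is in the other class. Then $P_w$ is the whole class of $x$.
- **(b)** Both classes are larger, and every extremal $w$ is adjacent to all of $P_w$. Let $|Z|=NM$ and $S_x=\{v\}$. A pair is admissible if $w$ is extremal and $x\in P_w$.
- **(c)** Otherwise, let $|Z|=NM$ and $S_x=\emptyset$. A pair is admissible if $w$ is extremal and $x\in P_w$ is not adjacent to $w$.

Let $\ell$ be the minimum, over admissible pairs, of the number of neighbors of $x$ other than $w$. Since $x\in P_w$, we have $\ell\ge1$.

Some minimizing pair has an edge from $w$ to $P_w\setminus\{x\}$. To see this, note that every vertex has a non-leaf neighbor, because $H$ is connected and not a star. In (a), take an admissible $x$ of least degree and let $w$ be such a neighbor of $x$. In (b), use $s\ge2$. In (c), a non-leaf neighbor of $w$ lies in $P_w$ and differs from $x$.

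For this pair, send $w$ to $v$ and $x$ to $x_1$, and fix a placement of $P_w\setminus\{x\}$ on $Q$. Let $e$ be a core edge it uses. Send the leaves of $w$ into $Z$; there are none in (a). Send the $\ell$ other neighbors of $x$ into $Y_1$, and the rest of the class of $w$ anywhere in $Y$. This shows $\lambda=\Omega(M^\alpha N^{\alpha-\ell})$.

Now fix any edge of $\Gamma$ or $W$. These graphs are bipartite with classes $Q\cup X\cup Z$ and $\{v\}\cup Y$. Let $p$ be the endpoint in the second class. For an embedding using the edge, let $w$ be the preimage of $v$ if $v$ is used, and the preimage of $p$ otherwise. Let $P$ be the preimage of $Q\cup X$, and put $U=P\cup\{w\}$. Only leaves of $w$ can go to $Z$, so $P_w\subseteq P$.

If $|P|>s$, use (A). Otherwise $P=P_w$ has size $s$, and some vertex goes to $X$. For every such vertex $x$, the pair $(w,x)$ is admissible:

- In (a), $P$ is a whole class, because $Z=\emptyset$.
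- In (b), there is nothing to check.
- In (c), the class is larger than $P$, so $Z$ is used. Then $w$ goes to $v$, which has no neighbor in $X$.

So $x$ has at least $\ell$ neighbors other than $w$. They lie outside $U$ and go to $Y$. Use (B).

**Case III: $H$ is not bipartite and has a vertex cover $\{p,p'\}$.** Then $p$ and $p'$ are adjacent and lie in a triangle. Since $H$ is not a book, it has a leaf. The core is a clique $Q$ on $h$ vertices, with $S_x=Q$ and $S_y=\emptyset$.

Only leaves can go to $Y$. So an embedding that uses a link at $x_i$ sends $p$ or $p'$ to $x_i$. As $X$ is independent, it uses the links of only one switch.

Let $\mu=\Omega(M)$ be the number of occurrences in $W$ that use a link. In $\Gamma$, only $O(\mu)$ occurrences use the links of a given switch, because the other centers are interchangeable and $\binom{2N-1}j=O\big(\binom{N-1}j\big)$ for $j\le h$. Occurrences without links lie in $Q\cup X$ and number $O(N^h)=O(M)$. Hence $f_H(W)=O(\mu)$ and $f_H(\Gamma)=O(N\mu)$.

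Every occurrence contains a triangle, and so an edge of $Q$. One of these $O(1)$ edges gives $\lambda=\Omega(\mu)$. $\square$

## 6 CONCLUSION

When all ranges are released together, a sparse range must in general pay for dense parts of the graph that it does not contain. The price is the geometric mean of the two sensitivities. In one dimension, exactly the stars, double stars and books avoid it. We leave a gap of $\frac1{2k}$ in the exponent for books with $k\ge d+2$ pages when $d\ge2$. The corresponding classifications for edge attributes and for pure DP also remain open.

## REFERENCES

Anonymous. Differentially private range subgraph counting. Manuscript under review, n.d.

J. Blocki, A. Blum, A. Datta, and O. Sheffet. Differentially private data analysis of social networks via restricted sensitivity. *ITCS*, 2013.

X. Chen, R. Bai, and P. Peng. Differentially private range subgraph counting. arXiv:2606.08179, 2026.

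K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421, 1989.

I. Dinur and K. Nissim. Revealing information while preserving privacy. *PODS*, 2003.

W. Dong, J. Fang, K. Yi, Y. Tao, and A. Machanavajjhala. R2T: Instance-optimal truncation for differentially private query evaluation with foreign keys. *SIGMOD*, 2022.

W. Dong, D. Sun, and K. Yi. Better than composition: How to answer multiple relational queries under differential privacy. *SIGMOD*, 2023.

W. Dong, Z. Chen, Q. Luo, E. Shi, and K. Yi. Continual observation of joins under differential privacy. *SIGMOD*, 2024.

C. Dwork and J. Lei. Differential privacy and robust statistics. *STOC*, 2009.

C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4), 2014.

C. Dwork and S. Yekhanin. New efficient attacks on statistical disclosure control mechanisms. *CRYPTO*, 2008.

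B. Ghazi, R. Kumar, P. Manurangsi, and J. Nelson. Private counting of distinct and $k$-occurring items in time windows. *ITCS*, 2023.

S. Kasiviswanathan, M. Rudelson, A. Smith, and J. Ullman. The price of privately releasing contingency tables and the spectra of random matrices with correlated rows. *STOC*, 2010.

S. Kasiviswanathan, K. Nissim, S. Raskhodnikova, and A. Smith. Analyzing graphs with node differential privacy. *TCC*, 2013.

S. Raskhodnikova and T. A. Steiner. Fully dynamic graph algorithms with edge differential privacy. arXiv preprint, 2024.

## A REMAINING UPPER BOUNDS IN THEOREMS 2 AND 3

For a single edge, $\mathrm{DS}\equiv1$ and Theorem 1 gives exponent $0$. For the other exceptional patterns we construct a cell statistic and apply Lemma 3.2. Put $d^*=0$ if $d=1$, and $d^*=d$ otherwise.

**Lemma A.1.** *Let $v$ be a vertex, $P$ a set of at most $m$ other vertices, $1\le t\le m$, and $j\ge1$ a constant. There are $O(t^j(m/t)^{d^*})$ sets $J\subseteq P$ of size $j$ such that some range containing $J\cup\{v\}$ contains at most $t$ vertices of $P$.*

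*Proof.* If $d=1$, then $J$ lies among the $t$ nearest vertices of $P$ on each side of $v$.

For $d\ge2$, we use the following theorem of Clarkson & Shor (1989): for constant $j$ and $d$, a set of $r$ points in $\mathbb R^{2d}$ has $O(r^d)$ subsets of size $j$ that a hyperplane strictly separates from the rest. With $\beta=2d+1$, we have $\hat u\le q$ if and only if $\sum_i\beta^{\hat u_i-q_i}<2d+\frac12$. So ranges become halfspaces under $u\mapsto(\beta^{\hat u_i})_i$.

Sample each vertex of $P$ independently with probability $\frac1{2t}$. Each set $J$ in the statement is the intersection of the sample with its range with probability at least $\frac12(2t)^{-j}$. The sample size $r$ satisfies $\mathbb E[r^d]=O((m/t)^d)$. Taking expectations proves the claim. $\square$

**The statistic** For an embedding $K$ of $S_{a,b}$ in a graph $F$, let $\Phi_F(K)=\deg_F(v_1)^a\deg_F(v_2)^b$, where $v_1,v_2$ are the hubs with $a$ and $b$ leaves. For an embedding of $K_{1,1,k}$, let $\Phi_F(K)$ be the $k$-th power of the codegree of its spine.

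There is a constant $c$ with $\Phi_F(K)\le c\,\mathrm{DS}(F)$. For books this was noted in Section 4. For $S_{a,b}$ it is trivial if both degrees are at most $2h$. Otherwise, choosing first the leaves of the hub of smaller degree gives $\Omega(\Phi_F(K))$ occurrences through the spine.

Let $\phi(y)=\min(1,\max(0,2-y))$, and define
$$g_\tau(G,C)=\frac1{|\mathrm{Aut}(H)|}\sum_{K:\,\hat K\in C}\phi\Big(\frac{\Phi_{G_{\bar C}}(K)}{c\tau}\Big),$$
where the sum is over embeddings. Property (i) of Definition 3.1 follows from the choice of $c$. To check (ii), let $G'=G-e$ and $\mathrm{DS}(G)\le B$.

**Stars and double stars** Let $\gamma=d^*/b$ if $b\ge1$, and $\gamma=d^*/a$ if $b=0$. If $\gamma>1$, Theorem 1 gives the claimed bound. We assume $\gamma\le1$ and prove exponent $\gamma/2$.

A term $(K,C)$ can change in three ways:

1. $e$ is the spine of $K$;
2. $e$ is a leaf edge of $K$ at a hub $v$;
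3. $e\notin K$, and $e$ meets a hub $v$ that carries at least one leaf.

In type 3, the degree of $v$ in $G_{\bar C}$ is at least $2$ and drops by $1$. So $\Phi$ shrinks by at most a constant factor, and its relative change is $O(1/\deg_{G_{\bar C}}(v))$. Consequently every changed term has $\Phi_{G_{\bar C}}(K)=O(\tau)$, and a term of type 3 changes by $O(1/\deg_{G_{\bar C}}(v))$.

*One cell.* Take degrees in $G_{\bar C}$. Each spine carries $O(\tau)$ changed terms, so type 1 contributes $O(\tau)$. Let $v$ be an endpoint of $e$. For each of the $\deg(v)$ spines at $v$, types 2 and 3 contribute $O(\tau/\deg(v))$. So the cell changes by $O(\tau)$.

*All cells.* Each $K$ appears in $\Lambda$ cells. Round the hub degrees up to powers of two, obtaining $t_1,t_2$ in $G_{\hat K}$ and $m_1,m_2$ in $G$. This divides the embeddings with a changed term into $O(\log^4n)$ groups. In each group, $t_i\le m_i$, $t_1^at_2^b=O(\tau)$ and $m_1^am_2^b=O(B)$.

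Build $K$ starting from a hub on $e$, using Lemma A.1 on the neighborhood of each hub. In types 1 and 2 we choose $a$ neighbors of $v_1$ and $b$ neighbors of $v_2$; in type 2, the other hub takes the place of the known leaf. In type 3 we choose one more neighbor, at a cost $t_i$ that cancels against the change $O(1/t_i)$. So a group contributes
$$\tilde O\Big(t_1^at_2^b\,(m_1/t_1)^{d^*}(m_2/t_2)^{d^*}\Big),$$
where the last factor is absent if $b=0$. We have $d^*\le\gamma a$, and $d^*=\gamma b$ when $b\ge1$. The contribution is therefore
$$\tilde O\big((t_1^at_2^b)^{1-\gamma}(m_1^am_2^b)^\gamma\big)=\tilde O(\tau^{1-\gamma}B^\gamma).$$
The inequality $\|\cdot\|_2^2\le\|\cdot\|_\infty\|\cdot\|_1$ gives exponent $\gamma/2$. For $d=1$ this is $0$.

**Books, $d\ge2$** By Theorem 1 we may assume $k\ge d+2$. Put $t=\lceil(2c\tau)^{1/k}\rceil+1$ and $m=\lceil(2cB)^{1/k}\rceil+1$. All codegrees in $G$ are at most $m$. The spine of a changed term has codegree at most $t$ in $G_{\bar C}$. It is either $e$ or one of the at most $2m$ edges sharing a triangle with $e$.

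For a spine other than $e$, either $K$ contains $e$, which fixes one page, or the term changes by $O(1/t)$. Such a spine contributes $O(t^{k-1})$ to one cell and, by Lemma A.1, $\tilde O(t^{k-1}(m/t)^d)$ to all cells. For the spine $e$, both bounds are $t$ times larger. Summing $\ell_2$ norms over the spines gives
$$\tilde O\big(m\,t^{k-1}(m/t)^{d/2}\big)=\tilde O\big(\tau\,(B/\tau)^{(d+2)/(2k)}\big).\qquad\square$$

## B LOWER BOUNDS IN THEOREM 3

Let $d\ge2$ and let $N$ be a large power of two. For suitable $g$, $r$ and $\lambda$, we construct ranges $q(i_1,\dots,i_g)$, indexed by $[N]^g$. For any sets $T_1,\dots,T_g\subseteq[N]$, we also construct an attributed graph with $N^{O(1)}$ vertices and a special edge $e$, such that:

- the count in $q(i_1,\dots,i_g)$ is $\lambda$ if $e$ is present and $i_c\in T_c$ for all $c$, and is $0$ otherwise;
- the down sensitivity of the graph is $O(\lambda N^r)$.

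This implies $\theta(H,d)\ge\frac g{2r}$. To see it, take a Hadamard matrix $\mathbf A$ of order $N/2$, and let
$$T(j)=\{2i-1:\mathbf A_{ij}=1\}\cup\{2i:\mathbf A_{ij}=-1\}.$$
Form the disjoint union, over $(j_1,\dots,j_g)\in[N/2]^g$, of the graphs for $T(j_1),\dots,T(j_g)$, and let $z$ indicate which special edges are present. Each coordinate of $\lambda\mathbf A^{\otimes g}z$ is a signed sum of $2^g$ answers, and each queried subgraph has down sensitivity at most $\lambda$. Lemma 5.1 applies with $R=(N/2)^g$ and $\rho=r/g$.

**Attributes** Fix an integer $L$. Let $\mathbf u_1,\dots,\mathbf u_d$ be the standard basis, with indices taken modulo $d$. For $c\in[d]$ and $1\le p\le p'\le L$, put
$$\pi_c(p,p')=p\,\mathbf u_c-(L+1-p')\,\mathbf u_{c+1}.$$
For $(p_1,\dots,p_d)\in[L]^d$, the box $\prod_c[-(L+1-p_{c-1}),\,p_c]$ contains the origin. It contains $\pi_c(p,p')$ exactly when $p\le p_c\le p'$. This is where $d\ge2$ is used. Below, set $i_c=1$ for $c>g$.

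**Stars and double stars** Let $(r,r')=(a,0)$ for $S_{a,0}$, and $(r,r')=(b,a)$ for $S_{a,b}$ with $b\ge1$. Put $g=\min(r,d)$, $L=N$ and $\lambda=\binom N{r'}$.

Place $e=vx$ at the origin. If $r'>0$, attach $N$ leaves to $v$ at the origin. Attach $r-g$ leaves to $x$ at the origin, and one leaf at $\pi_c(i,i)$ for each $c\le g$ and $i\in T_c$. The range $q(i_1,\dots,i_g)$ is the box with $p_c=i_c$.

In this range, $x$ has at most $r$ neighbors besides $v$, with equality exactly when all $i_c\in T_c$. An occurrence needs all $r$ of them and the edge $e$, and then there are $\lambda$ occurrences. All degrees are $O(N)$, so the down sensitivity is $O(N^{r+r'})=O(\lambda N^r)$.

**Books** Put $r=k$, $g=\min(k,d+1)$, $L=N^2$ and $\lambda=1$. Place $e=uv$ at the origin. For each $i\in T_1$, add the following vertices:

- a common neighbor $x_i$ of $u$ and $v$, together with $k-g$ common neighbors of $v$ and $x_i$, all at $\pi_1((i-1)N+1,\,iN)$;
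- for each $2\le c\le g$ and $i'\in T_c$, one more common neighbor of $v$ and $x_i$, at $\pi_{c-1}(p,p)$ with $p=(i-1)N+i'$.

The range $q(i_1,\dots,i_g)$ is the box with $p_c=(i_1-1)N+i_{c+1}$. It induces a subgraph of one copy of $K_{1,1,k}$. This is the whole book exactly when $e$ is present and all $i_c\in T_c$. Every edge has codegree $O(N)$, so the down sensitivity is $O(N^k)$. $\square$
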